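# Provable Adversarial Detection, Uniformly over Perturbations: Min-Entropy meets Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaul et al. detect adversarial images by comparing a query's $K$ nearest neighbors in feature space with those in a prime-quantized pixel space. Their main theorem asserts a Gromov–Wasserstein (GW) gap between clean and adversarial queries that grows with the feature displacement. We show that this growth can fail, and prove a sharp replacement for the same statistic.

Suppose the $n$ reference images have $d$ pixels and their $r$-pixel thumbnails have density at most $O(1)^r$, where $r,K\gtrsim\log n$. With high probability, every input whose two neighborhoods differ in a constant fraction of their members has squared GW discrepancy $\Omega(d/r)$. The feature map is arbitrary, the pixels may be dependent, and the attacker may know the key and the reference set. The resulting margin is never below the earlier one, and it has the optimal order $d/r$ in a model where the earlier one is zero. For independent pixels and large $d$, we determine the worst-case margin for every $K\ge2$: it is $\Theta(n^{-8/(K-1)})$. The main tool is a small-ball inequality for distance matrices under a min-entropy condition at a single scale.

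## 1 Introduction

Defenses that perform well against standard attacks often fail once the attacker adapts to them [1]. A detection guarantee should therefore hold for all admissible perturbations at once.

Kaul et al. [8] approach detection geometrically. They retrieve the neighbors of a query in two spaces and compute the GW discrepancy between the two sets. Their Theorem 3 gives a margin $\tau\ge0$ between the clean and adversarial values, and asserts that

$$\tau=\Omega(d\sigma^2\epsilon^2)-O\big((R_{\mathcal K}^{\rm clean})^2\big).\tag{1}$$

Here $d\sigma^2\epsilon^2$ bounds the mean squared feature displacement, and $R_{\mathcal K}^{\rm clean}$ is the radius of the quantized neighborhood. Their lower envelope vanishes unless the feature neighborhood has a radial gap wider than the entire quantized neighborhood. Moreover, (1) does not hold in general (Proposition 1). This leaves a basic question: *GW sees only the shape of a neighborhood, so why can the attacker not move to another neighborhood of the same shape?*

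**Our insight.** Such a neighborhood is unlikely to exist. A set of $\ell$ reference images has order $\ell^2$ pairwise distances, while the attacker has at most $n^{2\ell}$ ways to select and match such a set. Once $\ell\gtrsim\log n$, the constraints outweigh the choices. The difficulty is to prove this when the pixels, and hence the distances, are dependent.

**Contributions.**

(i) We prove a GW lower bound that holds simultaneously for all inputs, with no radial gap, no Jacobian assumption and no secrecy (Theorem 2). It yields a gap theorem whose margin dominates $\tau$ (Theorem 4).

(ii) For independent pixels we treat every $K\ge2$ (Theorem 3). This also covers class-centroid neighborhoods, one form of the global case left open in [8].

(iii) We prove that the order $d/r$, the exponent $8/(K-1)$, and the logarithmic requirements on $K$ and on the entropy are optimal (Theorem 5).

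## 2 Related Work

**Detection methods.** Feature squeezing [19] compares predictions before and after quantization, deep $k$-NN [13] inspects neighbors across layers, and keyed transformations appear in [17]. Tramèr [18] shows that a detector robust at radius $\epsilon$ yields a classifier robust at radius $\epsilon/2$, so an end-to-end guarantee needs some class separation. The only earlier guarantee we know for the cross-space GW statistic is [8].

**GW lower bounds.** The distance is due to Mémoli [11]. Rates for its empirical estimation, with matching lower bounds, are given in [10, 20]. Beier and Eckstein [2] bound the GW quantization error from below using covariance and diameter. These results compare a distribution with a finite approximation. They do not supply the exponentially small probabilities needed when an adversary chooses among $\binom nK$ subsets.

**Probabilistic tools.** The count of $\ell^2$ constraints against $n^{2\ell}$ choices is familiar from common induced subgraphs of random graphs [4, 15], and our second-moment argument follows that line. Our small-ball proof combines three known devices: pinning [12, 14], applied to distance arrays in [9]; quadratic decoupling as in [5]; and the potential argument for least-mean-squares regression [3, 7]. Theorem 3 uses Esseen's method [6]. Our examples use off-manifold sensitivity in the spirit of [16].

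*What is new here is a small-ball bound for distance matrices with dependent coordinates, and the sharp detection margins obtained from this approach.*

## 3 Preliminaries

The reference images $x_1,\dots,x_n\in[0,1]^d$ are independent but need not be identically distributed. Their labels $y_i$ are fixed. A measurable feature map $h:[0,1]^d\to Z=\mathbb R^m$, a key $b\in\{0,1\}^d$ and a resolution $k$ are fixed before the images are drawn. Norms are Euclidean unless marked, logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 (Prime quantization [8]).** The map $T=T_k^{(b)}$ takes a value $u$ at pixel $l$, rounds $\lfloor10^ku\rfloor$ down or up to a prime at most $10^k$ according to $b_l$, and divides by $10^k$. Primes are left fixed, and at the ends of the range the nearest prime is used. Put $g=\sup_{x,b}\|T(x)-x\|_\infty$.

By the prime number theorem, $g\to0$ as $k\to\infty$.

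**Definition 2 (Product metrics [8]).** With $Z_i=h(x_i)$ and $P_i=T(x_i)$, let

$$d_{\mathcal C}(i,j)=\max\{\|Z_i-Z_j\|,\mathbf 1_{y_i\ne y_j}\},\qquad d_{\mathcal K}(i,j)=\max\{\|P_i-P_j\|,\mathbf 1_{y_i\ne y_j}\}.$$

**Assumption 1 (Min-entropy at one scale).** There are an orthogonal projection $\Pi$ of rank $r$ and numbers $\rho\ge1$, $H>0$ such that

$$\Pr\big(\|\Pi(P_i-p)\|\le\rho\big)\le e^{-H}\qquad\text{for all }i\text{ and all }p\in\mathbb R^d.$$

Given a diameter bound $\Delta\ge\rho$, put $\kappa=\max\{2,\ r\Delta^4/(H\rho^4)\}$. The choice $\Delta=\sqrt d$ is always available.

**Example 1 (Thumbnails).** Split the pixels into $r$ equal blocks, and call the vector of block averages the thumbnail. Suppose each thumbnail has density at most $\Lambda^r$, that $g\le1/(25\Lambda)$, and that $d\ge(25\Lambda)^2$. Let $\Pi$ project onto block-constant vectors, and put $\rho=\sqrt d/(25\Lambda)$.

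The event in Assumption 1 then confines the unquantized thumbnail to a ball of radius $2\sqrt r/(25\Lambda)$. We use the standard estimate

$$\operatorname{vol}\{z\in\mathbb R^r:\|z\|\le s\sqrt r\}\le(s\sqrt{2\pi e})^r.\tag{2}$$

Since $2\sqrt{2\pi e}/25<1/e$, Assumption 1 holds with $H=r$. For $\Delta=\sqrt d$ we get $\kappa=(25\Lambda)^4$. The case $r=d$ includes the independent-pixel model of [8, Lemma 2].

**Problem statement.** We seek one high-probability event, depending only on the reference set, on which the GW discrepancy is large for every input whose two neighborhoods disagree substantially.

## 4 The Cross-Space Gromov–Wasserstein Detector

**Definition 3 (GW discrepancy).** Let $2\le K\le n$. For $K$-element sets $I,J\subset[n]$,

$$\mathrm{GW}^2(I,J)=\min_\pi\sum_{i,i'\in I}\sum_{j,j'\in J}\big(d_{\mathcal C}(i,i')-d_{\mathcal K}(j,j')\big)^2\pi_{ij}\pi_{i'j'},$$

where $\pi$ couples the uniform measures. The entropic objective adds $\lambda$ times the relative entropy of $\pi$ with respect to the product coupling. The *mismatch* is $\ell=|J\setminus I|$.

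**Algorithm.** For an input $x$, let $I(x)$ index the $K$ points $Z_i$ nearest to $h(x)$, and let $J(x)$ index the $K$ points $P_j$ nearest to $T(x)$. Ties are broken by index. The detector thresholds $G(x)=\mathrm{GW}^2(I(x),J(x))$. Other functions of $(I,J)$ are evaluated at $x$ in the same way. Our envelopes hold for all pairs $(I,J)$, so they also apply if neighbors are selected in the product metrics.

**Earlier envelopes.** Let $R_{\mathcal C},R_{\mathcal K}$ be the radii of the two neighborhoods about the query in the product metrics, and let $D_{\mathcal K}$ be the diameter of the second. Suppose a fraction $\theta$ of the first lies at least $\gamma$ farther from the query than the rest. The proofs of [8, Theorems 1 and 2] give $L^\circ\le G\le U^\circ$ for every input, where

$$L^\circ=2\theta(1-\theta)(\gamma-D_{\mathcal K})_+^2,\qquad U^\circ=4(1-1/K)(R_{\mathcal C}+R_{\mathcal K})^2.$$

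Hence, for a clean input $x$ and a perturbed input $\tilde x$,

$$|G(\tilde x)-G(x)|\ge\tau:=\max\{L^\circ(\tilde x)-U^\circ(x),\ L^\circ(x)-U^\circ(\tilde x),\ 0\}.\tag{3}$$

In [8] the radii and diameters are further replaced by upper bounds, which can only decrease $\tau$.

## 5 Geometric Foundations and Uniform Guarantees

We first identify what a gap theorem must assume, and then build the two envelopes. Longer proofs are in Appendices B–D.

### 5.1 Displacement Alone Gives No Gap

**Proposition 1 (Failure of the displacement scaling).** Let $d$ be even, $\sigma\ge1$ and $0<\epsilon\le1/2$. Suppose the last $d/2$ pixels equal $1/2$ in $x$ and in every reference image. There is a linear $h$ with $\|h(\eta)\|^2\le d\sigma^2\|\eta\|_\infty^2$ for all $\eta$, and an input $\tilde x$ with $\|\tilde x-x\|_\infty=\epsilon$, such that

$$\|h(\tilde x)-h(x)\|^2\ge d\sigma^2\epsilon^2/2\qquad\text{and}\qquad G(\tilde x)=G(x).$$

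*Proof.* Let $h$ keep the first $d/2$ coordinates and multiply the others by $\sqrt{2\sigma^2-1}$. Form $\tilde x$ by adding $\epsilon$ to the last $d/2$ pixels. The two norm bounds follow directly. In each space, the squared distances from the query to all reference points increase by a common amount. Neither neighborhood changes. ∎

**Remarks.** Assumption A1 of [8] holds here, $\tau=0$, and $R_{\mathcal K}^{\rm clean}\le\sqrt d$. Letting $\sigma\to\infty$ contradicts (1). Selecting neighbors in the product metrics gives the same conclusion if $x$ is at distance at least $1$ from all reference points in both spaces. A valid theorem must therefore require a change of neighbors.

### 5.2 A Small-Ball Bound for Distance Matrices

**Theorem 1 (Small-ball bound).** There is an absolute constant $C_0$ with the following property. Let $P_1,\dots,P_\ell$ be independent, finitely valued random vectors satisfying Assumption 1. Suppose $\beta\ge1$, $H\ge C_0\beta$ and $\ell\ge C_0\beta\kappa\log\kappa$. Then, for every real array $(a_{ij})$,

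$$\Pr\Big(\max_{i,j}\|P_i-P_j\|\le\Delta\ \text{ and }\ \sum_{i\ne j}(\|P_i-P_j\|-a_{ij})^2\le\frac{\ell^2\rho^4}{2^{16}r\Delta^2}\Big)\le e^{-\beta\ell}.$$

**Geometric Insight.** For bounded $\kappa$, the exponent has order $\min\{\ell^2,\ell H\}$. Up to the entropy available, the distances are as hard to prescribe as $\ell^2$ independent numbers. This holds even when $\ell$ is much smaller than $r$.

### 5.3 GW Bounds: Clean vs. Adversarial

Let $\alpha$ be the largest value of $|d_{\mathcal C}(i,j)-d_{\mathcal K}(i,j)|$ over distinct $i,j\in I\cap J$, or $0$ if there is no such pair. Let $\omega$ be the largest value of $|d_{\mathcal C}(i,i')-d_{\mathcal K}(j,j')|$ over $i\ne i'$ in $I$ and $j\ne j'$ in $J$.

**Lemma 1 (Clean upper bound).** With $p=(K-\ell)(K-\ell-1)/K^2$,

$$\mathrm{GW}^2(I,J)\le U^\star:=p\alpha^2+(1-1/K-p)\,\omega^2\le\alpha^2+2(\ell/K)\,\omega^2.$$

Moreover, $U^\star(x)\le U^\circ(x)$ for every $x$.

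*Proof.* Use the *matching coupling*, given by a bijection $I\to J$ that fixes $I\cap J$. Off-diagonal pairs inside $I\cap J$ have mass $p$. The other off-diagonal pairs have mass $1-1/K-p\le2\ell/K$. The last claim follows from $\alpha\le\omega\le2\max\{R_{\mathcal C},R_{\mathcal K}\}$. ∎

Thus $U^\star$ vanishes when the two spaces agree near the query, however large the neighborhoods are.

**Theorem 2 (Uniform adversarial lower bound).** Let $\delta\in(0,1)$, and suppose Assumption 1 holds with $H\ge3C_0\log(n/\delta)$. Put $\ell_0=3C_0\kappa\log\kappa\,\log(n/\delta)$. Define

$$L^\star(I,J)=\Big(\frac\ell K\Big)^2\frac{\rho^4}{2^{16}\,r\Delta^2}$$

if $\ell=|J\setminus I|\ge\ell_0$ and $\operatorname{diam}\{P_j:j\in J\}\le\Delta$, and $L^\star(I,J)=0$ otherwise. With probability at least $1-\delta$,

$$\mathrm{GW}^2(I,J)\ge L^\star(I,J)\qquad\text{for all }K\text{-element sets }I,J\subset[n].$$

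**Remarks.** The diameter is subtracted in $L^\circ$, but it only divides $L^\star$. For $\Delta=\sqrt d$ the diameter condition is automatic. Since the event covers all pairs of sets, the perturbation may depend on $h$, $b$ and the reference images.

Independent pixels allow neighborhoods of any size.

**Assumption 2 (Independent pixels).** The $nd$ entries of $P_1,\dots,P_n$ are independent. There are $d_0$ pixel positions at which every $P_i$ has variance at least $\nu>0$.

**Theorem 3 (Neighborhoods of every size).** Suppose Assumption 2 holds. Fix $2\le\ell\le K$ and $\delta\in(0,1)$, and put $N=\binom\ell2$ and $t=\delta^{1/N}n^{-4/(\ell-1)}$. If $d_0\ge625N/(t^2\nu^4)$, then with probability at least $1-\delta$,

$$\mathrm{GW}^2(I,J)\ge\frac{\nu^2d_0}{5000\,d}\Big(\frac\ell K\Big)^2\delta^{2/N}\,n^{-8/(\ell-1)}\qquad\text{whenever }|J\setminus I|\ge\ell.$$

**Global neighborhoods.** The proof uses only Assumption 2, the inclusion $P_i\in[0,1]^d$, and independence of the pairs $(Z_i,P_i)$. Class centroids inherit these properties, with $\nu/M$ in place of $\nu$ if each class has at most $M$ images. Theorem 3 therefore holds for neighborhoods of class centroids, with $n$ the number of classes.

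### 5.4 GW Gap and Risk Control

**Theorem 4 (Uniform cross-space GW gap).** Assume the hypotheses of Theorem 2, and put $L=\max\{L^\star,L^\circ\}$. With probability at least $1-\delta$, all $x,\tilde x\in[0,1]^d$ satisfy

$$|G(\tilde x)-G(x)|\ge\tau^\star:=\max\{L(\tilde x)-U^\star(x),\ L(x)-U^\star(\tilde x),\ 0\}\ge\tau.$$

In particular, in Example 1 with $r\ge C\log(n/\delta)$ and $\Delta=\sqrt d$,

$$G(\tilde x)-G(x)\ \ge\ c\,\Big(\frac{\ell(\tilde x)}K\Big)^2\frac{d}{\Lambda^4r}-U^\star(x)$$

for all $x$ and all $\tilde x$ with $\ell(\tilde x)\ge C\Lambda^4\log(2\Lambda)\log(n/\delta)$.

*Proof.* On the event of Theorem 2, every input satisfies $L^\circ\le L\le G\le U^\star\le U^\circ$. Subtract these bounds and compare with (3). For the second claim, substitute the parameters of Example 1. ∎

Let $x$ have label $y$. Call an $\epsilon$-perturbation $\tilde x$ (in the $\ell_\infty$ norm) *successful* if at most half of $I(\tilde x)$ has label $y$. Call $x$ *anchored* if, for every $\epsilon$-perturbation $\tilde x$, at least three quarters of $J(\tilde x)$ has label $y$.

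**Corollary 1 (Risk control).** Assume the hypotheses of Theorem 2 with $\Delta=\sqrt d$ and $K\ge4\ell_0$. Let $\widehat G$ be the smaller of the entropic objective values at the matching coupling and at any feasible coupling returned by a solver. Flag an input when $\widehat G\ge t^\star:=2^{-20}\rho^4/(rd)$. For a random test image $x$,

$$\Pr(\text{some successful perturbation of }x\text{ is not flagged})\le\delta+\Pr(x\text{ is not anchored}),$$

$$\Pr(x\text{ is flagged})\le\Pr\big(U^\star(x)+\lambda\log K\ge t^\star\big).$$

*Proof.* Relative entropy is nonnegative and equals $\log K$ at the matching coupling. Hence $G\le\widehat G\le U^\star+\lambda\log K$. A successful perturbation of an anchored image has $\ell\ge K/4$, so $G\ge t^\star$ on the event of Theorem 2. ∎

Unlike [8, Lemma 4], this needs no hypothesis on the accuracy of the solver.

## 6 Sharpness Analysis

### 6.1 Setup

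Let $d=6d_0$, let $r$ divide $d_0$, and let $n\ge2K$ be even. Fix $0<\epsilon\le1/20$, and take $k$ so large that $g<\epsilon/(2K)$. Rounding $1/5$ and $4/5$ down gives grey levels $a_0<a_1$ that are fixed by $T$ under every key. Their difference $a$ is at least $1/2$.

An image of class $y\in\{0,1\}$ has three parts:

- **Content:** $d_0$ pixels in $r$ equal blocks. Each block independently takes the level $a_0$ or $a_1$ with equal probability.
- **Class:** $2d_0$ pixels at level $a_y$.
- **Background:** $3d_0$ pixels at level $1/2$.

The first two parts form the foreground $x_{\rm fg}$, and the feature map is

$$h(x)=x_{\rm fg}+\epsilon^{-1}\big(x_{\rm bg}-\tfrac12\mathbf 1\big).$$

Draw $n/2$ reference images from each class and an independent test image $x$ of class $0$. The two spaces give identical distances between clean images, so $G(x)=U^\star(x)=0$.

Let $\Gamma$ be the minimum of $G(\tilde x)$ over all $\epsilon$-perturbations for which $I(\tilde x)$ lies entirely in class $1$. Such perturbations exist (Appendix E), and $\Gamma$ is their exact worst-case gap.

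### 6.2 Results

**Theorem 5 (Optimality).** In this model $x$ is anchored, and the following hold.

(a) If $\min\{r,K\}\ge C\log n$, then with probability at least $1-2/n$ we have $\Gamma\ge c\,d/r$, while $\tau=0$ for every perturbation.

(b) If $r\ge\log^2n$ or $n=2K$, then $\Gamma\le C\,d/r$ with probability at least $3/4$.

(c) If $r=d_0$ and $d$ is sufficiently large given the other parameters, then with probability at least $1/2$,
$$c\,n^{-8/(K-1)}\le\Gamma\le C\,n^{-8/(K-1)}.$$

(d) If $2^r\le n/(8K)$, then $\Gamma=0$ with probability at least $3/4$.

Parts (a) and (b) show that the order $d/r$ in Theorem 4 is optimal. By (c), a margin of that order requires $K\gtrsim\log n$, and the exponent in Theorem 3 is exact for $\ell=K$. The model satisfies Assumption 1 with $H=r/8$ when $d_0\ge64$, so (d) shows that $H\gtrsim\log n$ is also needed.

## 7 Conclusion

The cross-space GW statistic separates inputs because distinct neighborhoods of sufficiently random data have distinct shapes. This gives a margin of optimal order against attackers with full knowledge of the defense.

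## 8 Limitations and Scope

Our lower bounds replace the displacement hypothesis of [8] with distributional assumptions and a mismatch condition. Proposition 1 shows that some replacement is necessary. A positive margin also requires clean agreement, meaning a small $U^\star(x)$, which we have not tested on trained networks. The reference set must be independent of $h$.

The constants in Theorem 2 are too large for the value $K=8$ used in [8]. Theorem 3 covers that value only for independent pixels and large $d$. We do not treat $k$-means centroids.

Corollary 1 concerns attacks that change the feature-space neighbor vote. On anchored images, comparing neighbor labels would also reveal these attacks. Our results show that the GW statistic alone suffices. Primality plays no role in the proofs.

## A Notation

| Symbol | Meaning |
|---|---|
| $n,\ d,\ K$ | Numbers of reference images, pixels and neighbors |
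| $I,\ J,\ \ell$ | Feature neighbors, quantized neighbors, mismatch |
| $\Pi,\ r,\ \rho,\ H$ | Projection, rank, scale and entropy in Assumption 1 |
| $\Delta,\ \kappa$ | Diameter bound and $\max\{2,r\Delta^4/(H\rho^4)\}$ |
| $L^\circ,\ U^\circ,\ \tau$ | Envelopes and margin of [8] |
| $L^\star,\ U^\star,\ \tau^\star$ | New envelopes and margin |
| $\mathrm{KL},\ \mathrm{Ent},\ \mathrm{MI}$ | Relative entropy, Shannon entropy, mutual information |

Auxiliary letters are local to each appendix.

## B Proof of the Small-Ball Bound

**Proof Roadmap.** Suppose the event in Theorem 1 is too likely, and condition on it. After some points are revealed, the others are nearly pairwise independent (Step 1). Their distances are nearly prescribed, so their fluctuations are nearly orthogonal (Step 2). Such fluctuations can be described by a short message (Step 3), which contradicts Assumption 1 (Step 4).

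*Proof of Theorem 1.* Let $E$ be the event, and suppose $\Pr(E)>e^{-\beta\ell}$. Clipping each $a_{ij}$ to $[0,\Delta]$ only enlarges $E$, so assume $a_{ij}\in[0,\Delta]$. Put

$$w^2=\frac{\rho^4}{256r},\qquad q=\frac{400\beta}\ell,\qquad v^2=\frac{w^2}q,\qquad F_{ij}(p,p')=\|p-p'\|^2-a_{ij}^2.$$

We have $q\le400/(C_0\kappa\log\kappa)$ and $\kappa\ge2$, and $q\log(e/q)$ is increasing on $(0,1]$. A sufficiently large absolute $C_0\ge28$ therefore ensures

$$\ell\ge6,\qquad q\le\tfrac12,\qquad 3\cdot2^{13}\kappa\,q\log(e/q)\le\tfrac14.\tag{4}$$

On $E$ we have $|F_{ij}(P_i,P_j)|\le2\Delta\,\big|\|P_i-P_j\|-a_{ij}\big|$, and hence

$$\sum_{i\ne j}F_{ij}(P_i,P_j)^2\le\ell^2w^2/64.\tag{5}$$

**Step 1: Pinning.** Let $\mu_i$ be the law of $P_i$, and let $Q$ be the joint law conditioned on $E$. Then $\mathrm{KL}(Q\|\bigotimes_i\mu_i)\le\beta\ell$.

Take an independent uniform ordering $i_1,\dots,i_\ell$, and let $\Theta_t$ record the first $t$ indices and their points. Write $Q_i$ and $Q_{ij}$ for the one- and two-point marginals of $Q$ given $\Theta_t$. For $0\le t<\ell$, put

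$$f_t=\mathbb E\,\mathrm{KL}(Q_{i_{t+1}}\|\mu_{i_{t+1}}).$$

The chain rule gives $\sum_tf_t\le\beta\ell$. Together with the symmetry of the ordering, it also gives

$$f_{t+1}-f_t=\mathbb E\,\mathrm{KL}\big(Q_{i_{t+1}i_{t+2}}\,\|\,Q_{i_{t+1}}\otimes Q_{i_{t+2}}\big)\ge0,$$

where the marginals on the right are conditioned on $\Theta_t$.

Thus $f_s\le2\beta$ for $s=\lfloor\ell/2\rfloor$. Since $s-1\ge\ell/4$, some $t\in\{1,\dots,s-1\}$ has $f_t\le2\beta$ and $f_{t+1}-f_t\le8\beta/\ell$. By two applications of Markov's inequality, we can fix a value of $\Theta_t$ for which

$$\frac1u\sum_{i\in U}\mathrm{KL}(Q_i\|\mu_i)\le6\beta,\qquad\frac1{u^2}\sum_{i\ne j\in U}\mathrm{KL}(Q_{ij}\|Q_i\otimes Q_j)\le\frac{24\beta}\ell.\tag{6}$$

Here $U$ is the set of unrevealed indices, and $u=|U|\ge\ell/2$. Because $t\ge1$, every $Q_i$ is supported within distance $\Delta$ of the revealed point $P_{i_1}$.

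**Step 2: Decoupling.** For probability vectors $A,A'$ we have $A'\le2A+2(\sqrt A-\sqrt{A'})^2$ pointwise, and $\sum(\sqrt A-\sqrt{A'})^2\le\mathrm{KL}(A\|A')$. Therefore

$$\mathbb E_{A'}f\le2\,\mathbb E_Af+2v^2\,\mathrm{KL}(A\|A')\qquad\text{whenever }0\le f\le v^2.$$

Apply this with $A=Q_{ij}$ and $A'=Q_i\otimes Q_j$. By (5) and (6),

$$\frac1{u^2}\sum_{i\ne j\in U}\mathbb E_{Q_i\otimes Q_j}\min\{F_{ij}^2,v^2\}\le\frac{w^2}8+\frac{48\beta v^2}\ell.$$

Choose $\iota$ uniformly from $U$. Given $\iota$, draw $X,X'$ independently from $Q_\iota$, and put $W=X-X'$. Then $\|W\|\le B:=2\Delta$.

Let $(\jmath,Y,Y')$ be an independent copy of $(\iota,X,X')$, and put $W'=Y-Y'$. When $\iota\ne\jmath$, writing $F=F_{\iota\jmath}$,

$$-2\langle W,W'\rangle=F(X,Y)-F(X',Y)-F(X,Y')+F(X',Y').$$

So $\langle W,W'\rangle^2$ is at most the sum of the four squares. The function $\min\{\cdot,v^2\}$ is subadditive on $[0,\infty)$, and $\Pr(\iota=\jmath)\le2/\ell$. Consequently,

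$$\mathbb E\min\{\langle W,W'\rangle^2,v^2\}\le\frac{w^2}2+\frac{194\beta v^2}\ell\le w^2.\tag{7}$$

**Step 3: A short description of $W$.** Let $N=\lceil B^4/w^2\rceil$, so that $N\le2^{13}r\Delta^4/\rho^4\le2^{13}\kappa H$. Draw copies $W_1,\dots,W_N$ of $W$, independent of each other and of $(\iota,X,X')$.

Start from $\widehat W_1=0$. At step $j$, put $e_j=\langle W-\widehat W_j,W_j\rangle$, and define a symbol $M_j$ and a number $\tilde e_j$ as follows.

- If $|\langle W,W_j\rangle|\le v$, let $M_j=\star$ and $\tilde e_j=-\langle\widehat W_j,W_j\rangle$.
- Otherwise, let $M_j$ be $e_j/v$ rounded toward zero to an integer, and let $\tilde e_j=vM_j$.

Set $\widehat W_{j+1}=\widehat W_j+B^{-2}\tilde e_jW_j$. All the iterates are determined by $M=(M_1,\dots,M_N)$ and $W_1,\dots,W_N$.

In both cases, $(e_j-\tilde e_j)^2\le\min\{\langle W,W_j\rangle^2,v^2\}$. Since $\|W_j\|\le B$, expanding the square gives

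$$B^2\|W-\widehat W_{j+1}\|^2\le B^2\|W-\widehat W_j\|^2-e_j^2+(e_j-\tilde e_j)^2.$$

Summing over $j$ and using (7), we obtain

$$\frac1N\sum_j\mathbb E\,e_j^2\le\frac{B^4}N+w^2\le2w^2.\tag{8}$$

*Accuracy.* Put $\Sigma=\mathbb E\,WW^\top$ and $\overline W=N^{-1}\sum_{j\le N}\widehat W_j$. As $W_j$ is independent of $(W,\widehat W_j)$, we have $\mathbb E\,e_j^2=\mathbb E\|\Sigma^{1/2}(W-\widehat W_j)\|^2$. Convexity and (8) give $\mathbb E\|\Sigma^{1/2}(W-\overline W)\|^2\le2w^2$.

Let $\Pi_+$ be the spectral projection of $\Sigma$ onto eigenvalues above $\zeta=w/\sqrt r$, and let $\Pi_-$ be its complement. Then

$$\mathbb E\|\Pi_+(W-\overline W)\|^2\le2w^2/\zeta,\qquad\mathbb E\|\Pi\Pi_-W\|^2=\operatorname{tr}(\Pi\Pi_-\Sigma\Pi_-\Pi)\le r\zeta.$$

Put $\widehat X=X'+\Pi_+\overline W$. Then $X-\widehat X=\Pi_+(W-\overline W)+\Pi_-W$, so

$$\mathbb E\|\Pi(X-\widehat X)\|^2\le4w^2/\zeta+2r\zeta=6w\sqrt r=3\rho^2/8.$$

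By Markov's inequality,

$$\Pr\big(\|\Pi(X-\widehat X)\|\le\rho\big)\ge1/2.\tag{9}$$

*Length.* Give the symbol $\star$ cost $0$, and give an integer $z$ cost $1+z^2$. By (7), $\Pr(M_j\ne\star)\le q$. By (8), the expected total cost is at most $Nq+2Nw^2/v^2=3Nq$.

Since $q\le1/2$, the weights $q^{\rm cost}$ sum to at most $1+3q$ over all symbols. Gibbs' inequality for the normalized weights, followed by (4), gives

$$\mathrm{Ent}(M)\le N\log(1+3q)+3Nq\log(1/q)\le3Nq\log(e/q)\le H/4.\tag{10}$$

**Step 4: Contradiction.** Put $V=(\iota,X',W_1,\dots,W_N)$. Given $V$, the law of $X$ is $Q_\iota$. Also, $\widehat X$ is a function of $(V,M)$.

Let $\mathbb P$ be the law of $(V,M,X)$. Let $\mathbb P'$ keep the law of $(V,M)$ but draw $X$ afresh from $\mu_\iota$. By (6) and (10),

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathrm{MI}(X;M\mid V)+\mathbb E\,\mathrm{KL}(Q_\iota\|\mu_\iota)\le H/4+6\beta.$$

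The event in (9) has probability at least $1/2$ under $\mathbb P$. By Assumption 1, it has probability at most $e^{-H}$ under $\mathbb P'$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb P')\ge H/2-\log2$. Hence $H\le24\beta+4\log2<28\beta$, contradicting $H\ge C_0\beta$. ∎

## C Proof of the Uniform GW Lower Bound

**Roadmap.** We replace couplings by maps, and then take a union bound over the maps.

**Lemma 2 (Rounding a coupling).** For every $S\subset J$ there is a map $\phi:S\to I$ with

$$\sum_{j\ne j'\in S}\big(d_{\mathcal K}(j,j')-d_{\mathcal C}(\phi(j),\phi(j'))\big)^2\le K^2\,\mathrm{GW}^2(I,J).$$

*Proof.* Let $\pi$ be optimal. Independently for each $j\in S$, choose $\phi(j)=i$ with probability $K\pi_{ij}$. The expectation of the left side is $K^2$ times a subsum of the nonnegative terms defining $\mathrm{GW}^2(I,J)$. ∎

*Proof of Theorem 2.* Fix a set $S\subset[n]$ of size $\ell\ge\ell_0$ and a map $\phi:S\to[n]\setminus S$. The array $a_{jj'}=d_{\mathcal C}(\phi(j),\phi(j'))$ depends only on images outside $S$. Condition on those images, and apply Theorem 1 to $(P_j)_{j\in S}$ with $\beta=3\log(n/\delta)$. Its event has probability at most $(\delta/n)^{3\ell}$.

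There are at most $n^{2\ell}/\ell!$ pairs $(S,\phi)$ of size $\ell$. The probability that any of these events occurs is therefore at most $\sum_{\ell\ge2}\delta n^{-\ell}\le\delta/2$.

By Assumption 1, the probability that two reference points satisfy $\|P_i-P_j\|\le1$ is at most $\binom n2e^{-H}\le\delta/2$. Outside this event, $d_{\mathcal K}(i,j)=\|P_i-P_j\|$ for all $i,j$.

Exclude both failures, and take any $I,J$ with $L^\star(I,J)>0$. Apply Lemma 2 with $S=J\setminus I$. The resulting map takes values outside $S$, and $(P_j)_{j\in S}$ has diameter at most $\Delta$. Hence $K^2\,\mathrm{GW}^2(I,J)>\ell^2\rho^4/(2^{16}r\Delta^2)$. ∎

## D Proof for Neighborhoods of Every Size

**Roadmap.** We bound the characteristic function of the squared distances, deduce a small-ball estimate with exponent $\binom\ell2$, and repeat the union bound.

*Proof of Theorem 3.* Fix $\ell$ reference points, and let $D=(\|P_i-P_j\|^2)_{i<j}\in\mathbb R^N$. Its characteristic function factors over pixels as $\varphi=\prod_l\varphi_l$.

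**Characteristic function.** Let $\|\xi\|\le\nu$. Averaging over random bipartitions gives a partition $(A,B)$ of the $\ell$ indices with

$$s^2:=\sum_{i\in A,\,j\in B}\xi_{ij}^2\ge\|\xi\|^2/2.$$

Fix one of the $d_0$ positions $l$ in Assumption 2. Let $w_i$ be the difference of two independent copies of pixel $l$ of $P_i$. Apply Cauchy–Schwarz once in the $A$ variables and once in the $B$ variables. Terms depending on only one side cancel, leaving

$$|\varphi_l(\xi)|^4\le\mathbb E\cos Y,\qquad Y=2\sum_{i\in A,\,j\in B}\xi_{ij}w_iw_j.$$

The $w_i$ are independent and symmetric, with $|w_i|\le1$ and $\mathbb E\,w_i^2\ge2\nu$. Thus $\mathbb E\,Y^2\ge16\nu^2s^2$.

We also have $\mathbb E(\sum c_iw_i)^4\le3(\sum c_i^2)^2$ for all real $c_i$. Use this first conditionally, with $c_i=\sum_{j\in B}\xi_{ij}w_j$. Use it again to get

$$\mathbb E\,c_i^2c_{i'}^2\le(\mathbb E\,c_i^4\;\mathbb E\,c_{i'}^4)^{1/2}\le3\sum_{j\in B}\xi_{ij}^2\sum_{j\in B}\xi_{i'j}^2.$$

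This gives $\mathbb E\,Y^4\le144s^4$. Since $\cos y\le1-y^2/2+y^4/24$ and $s\le\nu$,

$$|\varphi_l(\xi)|^4\le1-8\nu^2s^2+6s^4\le e^{-\nu^2\|\xi\|^2}.$$

Therefore $|\varphi(\xi)|\le\exp(-d_0\nu^2\|\xi\|^2/4)$ for $\|\xi\|\le\nu$.

**Small balls.** Put $u=t\nu\sqrt{d_0}/25$. The hypothesis on $d_0$ says that $\sqrt N/u\le\nu$. The function

$$\Big(\frac{\sin(y/2)}{y/2}\Big)^2=\int_{-1}^1(1-|\xi|)e^{\mathrm i\xi y}\,d\xi$$

is nonnegative and exceeds $0.9$ on $[-1,1]$. Taking a product over coordinates shows that, for every $z\in\mathbb R^N$,

$$\Pr(\|D-z\|_\infty\le u)\le\Big(\frac u{0.9}\Big)^N\int_{[-1/u,1/u]^N}|\varphi|\le\Big(\frac{4u}{\nu\sqrt{d_0}}\Big)^N.$$

Grid cubes of side $2u$ that meet a ball of radius $u\sqrt N$ lie in a ball of radius $3u\sqrt N$. By (2), there are at most $6.2^N$ of them. Hence

$$\Pr\big(\|D-z\|\le u\sqrt N\big)\le t^N=\delta n^{-2\ell}.\tag{11}$$

**Union bound.** Consider each pair $(S,\phi)$ with $|S|=\ell$ and $\phi:S\to[n]\setminus S$. Let $a_{jj'}=\min\{d_{\mathcal C}(\phi(j),\phi(j')),\sqrt d\}$. Condition on the images outside $S$, and apply (11) with $z=(a_{jj'}^2)$. With probability at least $1-\delta/2$, all these pairs satisfy

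$$\sum_{j\ne j'\in S}(\|P_j-P_{j'}\|-a_{jj'})^2\ge\frac{2\|D-z\|^2}{4d}>\frac{Nu^2}{2d}\ge\frac{\ell^2t^2\nu^2d_0}{5000\,d}.$$

Removing the truncation from $a_{jj'}$ only increases the left side.

Finally, the $d_0$ selected pixels contribute at least $2\nu d_0$ to $\mathbb E\|P_i-P_j\|^2$, and $\nu d_0\ge1$. Hoeffding's inequality gives

$$\Pr(\|P_i-P_j\|\le1)\le e^{-2\nu^2d_0}\le e^{-N/t^2}\le t^N.$$

So $d_{\mathcal K}$ is Euclidean on the reference set, except with probability at most $\binom n2t^N\le\delta/2$. Lemma 2, applied to an $\ell$-element subset of $J\setminus I$, completes the proof. ∎

## E Proofs for the Sharpness Analysis

**Roadmap.** The background lets the attacker choose the feature vector freely, while the class pixels keep $J$ in class $0$. The problem thus reduces to matching neighborhoods across the two classes.

*Proof of Theorem 5.* Encode the contents of $x$ and $x_i$ by uniform sign vectors $s,s_i\in\{\pm1\}^r$. Within a class,

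$$\|Z_i-Z_j\|=\|P_i-P_j\|=R\sqrt{1-\langle s_i,s_j\rangle/r},\qquad R^2=a^2d_0/2.\tag{12}$$

**Steering.** Take any admissible perturbed foreground and any $z\in[0,1]^{3d_0}$. The background $\tilde x_{\rm bg}=\frac12\mathbf 1+\epsilon(z-\tilde x_{\rm fg})$ is admissible and gives $h(\tilde x)=z$.

**Anchoring.** Each foreground pixel of $T(\tilde x)$ is within $\epsilon'=\epsilon+g<a/6$ of the corresponding pixel of $x$. The background contributes equally to all squared distances. So the squared distance from $T(\tilde x)$ to any class-$1$ point exceeds that to any class-$0$ point by at least

$$2d_0a(a-2\epsilon')-d_0a(a+2\epsilon')>0.$$

Hence $J(\tilde x)$ lies in class $0$, and every attack defining $\Gamma$ has $\ell=K$.

**Part (a).** Let $\Pi$ project onto block-constant vectors supported on the content pixels. Put $\rho=a\sqrt{d_0}/4$, which is at least $1$ once $d_0\ge64$. Two contents in one ball of radius $\rho$ differ in at most $r/4$ blocks. Hoeffding's inequality therefore gives Assumption 1 with $H=r/8$. For $\Delta=\sqrt d$, the parameter $\kappa$ is bounded by an absolute constant. Theorem 2 with $\delta=1/n$ gives $\Gamma\ge cd/r$.

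Except with probability $ne^{-r/8}\le1/n$, every $s_i$ differs from $s$ in more than $r/4$ places. Both clean radii are then at least $a\sqrt{d_0}/2$, so $U^\circ(x)\ge2a^2d_0$. A radial gap is at most the diameter of its neighborhood, so $L^\circ(\tilde x)\le\gamma^2/2\le3a^2d_0/2$. Also $L^\circ(x)\le G(x)=0$. Thus $\tau=0$.

**Part (b).** The case $r=1$ is trivial, so let $r\ge2$. Keep the foreground, and steer $h$ to the class-$1$ foreground with content $s$. Then $I$ and $J$ consist of the $K$ points of their respective classes with the largest $m_i=\langle s,s_i\rangle$.

By symmetry take $s=\mathbf 1$. Given all the $m_i$, the sets $I,J$ are fixed, and the $s_i$ are independent and uniform subject to their coordinate sums. Two distinct coordinates of $s_i$ have conditional mean product $(m_i^2-r)/(r(r-1))$. Hence, for $i\ne j$,

$$\mathbb E\big[\langle s_i,s_j\rangle^2\mid m_1,\dots,m_n\big]=r+\frac{(m_i^2-r)(m_j^2-r)}{r(r-1)}.$$

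Hoeffding's inequality and a union bound give $\mathbb E\max_im_i^4\le Cr^2\log^2n$. The average of $\langle s_i,s_j\rangle^2$ over distinct pairs in either neighborhood therefore has expectation at most $r+C\log^2n$. If $n=2K$, there is no selection and the expectation is $r$. Under either hypothesis it is at most $Cr$.

By (12), each distance differs from $R$ by at most $R|\langle s_i,s_j\rangle|/r$. Coupling $I$ and $J$ by any bijection gives $\mathbb E\,\Gamma\le CR^2/r$. Markov's inequality completes this part.

**Part (c).** The lower bound holds with probability at least $3/4$ by Theorem 3, with $\ell=K$, $\nu=1/16$ and $\delta=1/4$. We prove that the upper bound also holds with probability at least $3/4$.

*Every pair of neighborhoods is reachable.* As $r\to\infty$, with probability tending to one, all inner products between distinct members of $s,s_1,\dots,s_n$ are at most $r^{3/4}$ in absolute value. On this event, take any $K$-sets $J$ in class $0$ and $I$ in class $1$.

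Add $\epsilon K^{-1}\sum_{j\in J}s_j$ to the content. Let $p$ be the quantized content minus $\frac{a_0+a_1}2\mathbf 1$. Class-$0$ points are ranked by $\langle p,s_j\rangle/r$, which is within $g+o(1)$ of $(\epsilon/K)\mathbf 1_{j\in J}$. Since $2g<\epsilon/K$, the quantized neighborhood is $J$.

Now steer $h$ to $K^{-1}\sum_{i\in I}Z_i$. The class part makes every class-$1$ point closer than every class-$0$ point. Class-$1$ points are ranked by the score

$$\frac1{Kr}\sum_{i'\in I}\langle s_{i'},s_i\rangle=\frac{\mathbf 1_{i\in I}}K+o(1).$$

The feature neighborhood is therefore $I$.

*Some pair nearly matches.* The variables $Y_{ij}=\langle s_i,s_j\rangle/\sqrt r$, for $i<j$, are uncorrelated with unit variance. By the multivariate central limit theorem, they converge jointly to independent standard Gaussians. We first work with this limit. Put

$$w=\Big\lfloor\frac n{2K}\Big\rfloor\ge\frac n{4K},\qquad q=\Big\lfloor\frac14\Big(\frac w{10K}\Big)^{4/(K-1)}\Big\rfloor.$$

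The quantity $(40K^2)^{4/(K-1)}$ is bounded over $K\ge2$. If $q=0$, then $n^{4/(K-1)}\le C$, and part (b) already gives the upper bound. Otherwise $1/q\le Cn^{-4/(K-1)}$.

Split the central interval of Gaussian mass $1/2$ into $q$ bins of equal mass. The density there exceeds $1/4$, so each bin has width at most $2/q$. In each class fix $K$ disjoint groups of $w$ images.

A *candidate* chooses $i_u$ from group $u$ of class $1$ and $j_u$ from group $u$ of class $0$, for every $u\le K$. It is *good* if $Y_{i_ui_v}$ and $Y_{j_uj_v}$ lie in a common bin for all $u<v$. Each of these conditions has probability $1/(4q)$, and different pairs $\{u,v\}$ involve independent variables. Let $X$ count the good candidates.

For two independent uniform candidates, let $A$ and $B$ be the sets of positions where their class-$1$ and class-$0$ choices agree. Consider the joint probability of the two conditions at $\{u,v\}$, divided by $(4q)^{-2}$. This ratio equals $4q$ if $\{u,v\}$ is contained in both $A$ and $B$. It equals $2$ if $\{u,v\}$ is contained in exactly one of them, and $1$ otherwise.

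Each position belongs to $A$, and to $B$, independently with probability $1/w$. Using $\binom m2\le m(K-1)/2$ for $m\le K$, we get

$$\frac{\mathbb E\,X^2}{(\mathbb E\,X)^2}=\mathbb E\Big[2^{\binom{|A|}2+\binom{|B|}2}q^{\binom{|A\cap B|}2}\Big]\le\Big(1+\frac{2\cdot2^{(K-1)/2}}w+\frac{(4q)^{(K-1)/2}}{w^2}\Big)^K.$$

Our choice of $q\ge1$ gives $(4q)^{(K-1)/2}\le(w/(10K))^2$, and hence $2^{(K-1)/2}\le w/(10K)$. The ratio is therefore at most $e^{0.21}$, so $\Pr(X>0)>0.8$.

The event $\{X>0\}$ has boundary of Gaussian measure zero. For large $r$, a good candidate thus exists and is reachable with probability at least $3/4$. On the central interval, the distance (12) is a $1$-Lipschitz function of $Y_{ij}$. The bijection $i_u\mapsto j_u$ gives $\Gamma\le4/q^2\le Cn^{-8/(K-1)}$.

**Part (d).** In each class, the number of images with content $s$ is binomial with mean at least $4K$. By Chernoff's bound, it is below $K$ with probability at most $e^{-9K/8}<1/8$. If both classes contain $K$ such images, the attack from part (b) produces two neighborhoods of diameter zero. Hence $\Gamma=0$. ∎
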